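\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ker}{\operatorname{Ker}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cod}{\operatorname{cod}}
\numberwithin{equation}{section}

\title{Constraint Qualifications for Generic Families of Constraints\\ with Arbitrarily Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint qualifications (CQs) guarantee that local minimizers have Lagrange multipliers.
Hamada, Hayano and Teramoto decided LICQ, MFCQ, ACQ and GCQ at all feasible points of generic families with at most four parameters, assuming that the number $n$ of variables is much larger than the numbers $q,r$ of inequalities and equalities.
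We decide them for any number $b$ of parameters, provided that $n\ge q+r+\max\{2,b-4\}$.
No normal forms are needed.
ACQ is a sign condition on the Hessians of the abnormal Lagrangians.
GCQ is also determined by second derivatives, except for one type of germ.
For that type it is equivalent to a finite algebraic test on a single function of at most $(b-1)/2$ variables, which we tabulate for $b\le6$.
The criterion for ACQ holds at points of every corank up to $b=\binom{n-q-r+2}{2}$, and this bound is sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider the minimization of a smooth function subject to $g_1,\dots,g_q\le0$ and $h_1=\dots=h_r=0$.
A local minimizer need not satisfy the Karush--Kuhn--Tucker (KKT) condition.
A constraint qualification (CQ) is a hypothesis on $(g,h)$ that rules out this failure.
We study the following four (see Definition~\ref{def:CQ}).
\begin{enumerate}
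\item \textbf{Linear independence CQ (LICQ):} the active gradients satisfy no linear relation.
\item \textbf{Mangasarian--Fromovitz CQ (MFCQ):} they satisfy no linear relation whose coefficients on the inequalities are nonnegative.
\item \textbf{Abadie CQ (ACQ):} linearizing the constraints gives the true tangent cone.
\item \textbf{Guignard CQ (GCQ):} it gives the true polar of the tangent cone. This is exactly what the KKT condition requires when the objective is arbitrary \cite{GT}.
\end{enumerate}
They are related by (see \cite{Pe})
\[
\mathrm{LICQ}\Longrightarrow\mathrm{MFCQ}\Longrightarrow\mathrm{ACQ}\Longrightarrow\mathrm{GCQ}.
\]
The first two involve only first derivatives, whereas the last two can depend on derivatives of any order.

A single generic constraint satisfies LICQ everywhere, but degenerate points cannot be avoided in families.
Jongen, Jonker and Twilt \cite{JJT} described generic one-parameter problems.
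Hamada, Hayano and Teramoto \cite{HHT1} listed normal forms for the germs in generic families with $b\le4$ parameters and $n\gg q,r$ variables.
They then decided the four CQs for each normal form \cite[Theorem~4.2]{HHT2}.
That theorem is the closest earlier result, and we know of no extension of it to $b\ge5$.
A separate line of work describes tangent cones at degenerate points under the assumption of $2$-regularity \cite{Av,AAI}; see also \cite{Gf}, and \cite{Ar} for the genericity of the related notion of $2$-normality.
That assumption fails at some points of generic families, so it does not suffice for a classification.

Our aim is to remove the bound on $b$.
We prove criteria for arbitrary smooth germs under weak hypotheses on the $2$-jet, and then count the parameters needed to violate those hypotheses.
Write $p$ for $n$ minus the number of active constraints, so that $p\ge n-q-r$.
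For a generic $b$-parameter family and a point with $p\ge0$ and $b\le\binom{p+2}2$, Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item \textbf{ACQ in every corank.} ACQ holds if and only if the Hessian of every abnormal Lagrangian is nonpositive on the linearized cone. With one more parameter, the $2$-jet no longer determines ACQ.
\item \textbf{GCQ in corank one.} The germs violating MFCQ fall into four types, whatever $b$ is (Table~\ref{tab:types}). GCQ holds for two types and fails for one. For the fourth it is decided by a \emph{residual function} of at most $(b-1)/2$ variables.
\item \textbf{GCQ in higher corank.} Except on a null set of second derivatives, GCQ holds if and only if a homogeneous quadratic system has a nonzero solution in the kernel of the Jacobian.
\end{itemize}
When $n\ge q+r+\max\{2,b-4\}$, these criteria cover every feasible point.
In particular, Tables~\ref{tab:types} and~\ref{tab:six}, with the criteria above, give explicit answers for six parameters as soon as $n\ge q+r+2$.

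The results have two limitations.
First, when $b\ge p+5$ a generic family may meet the null set just mentioned, and we do not decide GCQ there.
Second, for $b\ge7$ we give the test on the residual function as a semialgebraic condition on finitely many Taylor coefficients, and not as a list of signs.
Example~\ref{ex:universal} shows that, as $b$ grows, this test includes the solvability of an arbitrary real polynomial inequality.

Section~\ref{sec:prelim} fixes notation and recalls facts about jets.
Section~\ref{sec:def} defines the CQs and proves two lemmas on tangent cones.
Section~\ref{sec:verify} verifies the CQs and ends with the main theorem.
Appendix~\ref{sec:app} treats sharpness.

\section{Preliminaries: constraint map-germs, multipliers and generic families}\label{sec:prelim}

\subsection{Constraint map-germs and abnormal multipliers}

At a feasible point we take a chart and discard the inactive inequalities.
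This leaves a $C^\infty$ \emph{constraint map-germ} $F\colon(\R^n,0)\to(\R^m,0)$ and a set $I\subset\{1,\dots,m\}$ of inequality indices.
The feasible set-germ is $F^{-1}(K)$, where
\[
K=\{v\in\R^m\mid v_i\le0\ (i\in I),\ v_i=0\ (i\notin I)\}.
\]
We put
\[
A=dF_0,\qquad W=\Ker A,\qquad p=n-m,\qquad c=m-\rank A .
\]
Thus $c$ is the corank and $\dim W=p+c$.
The polar $Y^\circ$ of a cone $Y$ is the set of linear forms that are nonpositive on $Y$.

\begin{definition}
The cone of \emph{abnormal multipliers} is the polyhedral cone
$\Lambda=\{\lambda\in K^\circ\mid\lambda A=0\}$.
For a linear form $\lambda$ on $\R^m$ we write
\[
B_\lambda(d,d')=\tfrac12\lambda\, d^2F_0(d,d'),\qquad Q_\lambda(d)=B_\lambda(d,d).
\]
\end{definition}

\subsection{Jets in generic families}

Let $N$ be an $n$-manifold without boundary, with a fixed countable atlas, and let $U\subset\R^b$ be open.
A property holds for \emph{generic $b$-parameter families} if it holds on a residual subset of $C^\infty(N\times U,\R^{q+r})$ in the Whitney topology.

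Let $J^k(n,m)$ be the space of polynomial maps $\R^n\to\R^m$ of degree at most $k$, constant terms included.
For a semialgebraic set $\Sigma\subset J^k(n,m)$ put
\[
\cod\Sigma=\operatorname{codim}\Sigma-n .
\]
We use the standard facts on semialgebraic sets in \cite{BCR}: quantifier elimination, semialgebraic choice, stratification, and the computation of dimension by fibres.

\begin{lemma}\label{lem:thom}
Let $\cod\Sigma>b$. In a generic $b$-parameter family, no $m$ of the constraints have a $k$-jet in $\Sigma$, at any point of any chart and for any parameter value.
\end{lemma}

\begin{proof}
For each chart and each choice of constraints, $\Sigma$ defines finitely many submanifolds of $J^k(N\times U,\R^{q+r})$ of codimension greater than $n+b$.
By Thom's transversality theorem \cite{GG}, the families whose jet extensions miss them form a residual set.
There are countably many choices.
\end{proof}

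\begin{lemma}\label{lem:count}
Let $p\ge0$, and consider jets with $F(0)=0$.
\begin{enumerate}
\item The jets of corank $c$, where $1\le c\le m$, have $\cod=(c-1)p+c^2$.
\item The jets with $Q_\lambda|_W=0$ for some $\lambda\in\Lambda\setminus\{0\}$ have $\cod\ge\binom{p+2}2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $F(0)=0$ imposes $m=n-p$ conditions, and the corank imposes $c(p+c)$. This gives (1).
For fixed $A$ and $\lambda$, the equation $Q_\lambda|_W=0$ imposes $\binom{p+c+1}2$ conditions, and $\lambda$ has at most $c-1$ degrees of freedom up to scale.
Hence in (2) we have $\cod\ge(c-1)p+c^2-c+1+\binom{p+c+1}2$, which is smallest for $c=1$.
\end{proof}

We also need the classical theorem that finite determinacy of functions holds in general.
Here $\mathcal M$ is the maximal ideal of the ring of smooth function-germs.

\begin{theorem}[Tougeron \cite{To}; see also \cite{Wa}]\label{thm:tougeron}
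Fix $l$. The $k$-jets of functions $\chi$ with
$\mathcal M^{k-1}\not\subset\langle\partial_1\chi,\dots,\partial_l\chi\rangle+\mathcal M^k$
form an algebraic subset of $J^k(l,1)$ whose codimension tends to infinity with $k$.
\end{theorem}

Outside this subset, Nakayama's lemma gives $\mathcal M^{k-1}\subset\langle\partial_1\chi,\dots,\partial_l\chi\rangle$. Hence $|\nabla\chi(x)|\ge\varepsilon|x|^{k-1}$ near $0$ for some $\varepsilon>0$.

\section{Definitions of constraint qualifications and properties of tangent cones}\label{sec:def}

The \emph{tangent cone} of a set-germ $Y$ at $0$ consists of the limits of sequences $d_l$ with $t_ld_l\in Y$ for some $t_l\downarrow0$. It is closed.
Let $C^+$ be the tangent cone of $F^{-1}(K)$, and let $L^+=A^{-1}(K)$ be the linearized cone.
Then $C^+\subset L^+$, and every element of $(L^+)^\circ$ vanishes on $W$.

\begin{definition}\label{def:CQ}
The germ $F$ satisfies
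\begin{itemize}
\item \emph{LICQ} if $A$ is surjective;
\item \emph{MFCQ} if the rows of $A$ with index outside $I$ are independent and some $d$ has $(Ad)_i<0$ for $i\in I$ and $(Ad)_i=0$ for $i\notin I$;
\item \emph{ACQ} if $C^+=L^+$;
\item \emph{GCQ} if $(C^+)^\circ=(L^+)^\circ$.
\end{itemize}
\end{definition}

Both cones transform by the differential of a change of coordinates, so the chart is irrelevant. Put
\[
C^{(2)}=\{d\in L^+\mid Q_\lambda(d)\le0\text{ for all }\lambda\in\Lambda\}.
\]
The next lemma is a form of the known tangent cone theorem under $2$-regularity \cite{Av,AAI}.
We include a proof, which uses Ekeland's penalization \cite{Ek}.

\begin{lemma}\label{lem:second}
We have $C^+\subset C^{(2)}$. If $d\in C^{(2)}\setminus C^+$, there is $\lambda\in\Lambda\setminus\{0\}$ with $Q_\lambda(d)=0$ and $B_\lambda(d,\cdot)|_W=0$.
\end{lemma}

\begin{proof}
For feasible $x$ and $\lambda\in\Lambda$ we have $0\ge\lambda F(x)=Q_\lambda(x)+O(|x|^3)$. This gives the inclusion.

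Let $d\in C^{(2)}\setminus C^+$.
The polyhedral cone $K+\Im A$ has polar $\Lambda$, so it contains $\frac12d^2F_0(d,d)$.
Choose $d_1$ with $Ad_1+\frac12d^2F_0(d,d)\in K$.
Put $x_t=td+t^2d_1$ and $\rho(x)=\operatorname{dist}(F(x),K)$. Then $\rho(x_t)=O(t^3)$ as $t\downarrow0$.

Let $x_t'$ minimize $\rho(x)+t^{3/2}|x-x_t|$ on a fixed small closed ball about $0$.
Comparison with $x_t$ gives $|x'_t-x_t|=O(t^{3/2})$, so $x_t'/t\to d$.
As $d\notin C^+$, we have $\rho(x'_t)>0$ for all small $t$.
Hence $\rho$ is differentiable at $x_t'$, with differential $\lambda_t\,dF_{x_t'}$ for a unit vector $\lambda_t\in K^\circ$.
Minimality gives $|\lambda_t\,dF_{x_t'}|\le t^{3/2}$.
Thus a limit point $\lambda$ of $\lambda_t$ lies in $\Lambda\setminus\{0\}$.

For $d'\in L^+$ we have
\[
O(t^{3/2})=\lambda_t\,dF_{x'_t}(d')=\lambda_tAd'+2tB_{\lambda_t}(d,d')+o(t),\qquad\lambda_tAd'\le0 .
\]
Therefore $B_\lambda(d,d')\ge0$.
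Taking $d'=d$ and $d'=\pm w$ with $w\in W$ proves the claim.
\end{proof}

For the rest of this section let $c=1$ and $\Lambda\ne\{0\}$.
Choose $\lambda\in\Lambda\setminus\{0\}$ and put
\[
Q=Q_\lambda,\qquad B=B_\lambda,\qquad H=Q|_W,\qquad S=\{i\in I\mid\lambda_i>0\}.
\]
The cone $\Lambda$ is a ray if $S\neq\emptyset$ and a line if $S=\emptyset$.
\emph{If $S=\emptyset$ and $H\ne0$, we choose the sign of $\lambda$ so that $H$ takes a positive value.}

Choose $i_0$ with $\lambda_{i_0}\ne0$, taking $i_0\in S$ if $S\ne\emptyset$.
The other components of $F$ have independent differentials.
So there are coordinates $(\eta,\zeta,\xi,w)$ with
\[
\eta=(F_i)_{i\in S\setminus\{i_0\}},\qquad\zeta=(F_i)_{i\notin I\cup\{i_0\}},\qquad\xi=(\xi_1,\dots,\xi_s)=(-F_i)_{i\in I\setminus S}.
\]
The relation $\lambda A=0$ gives
\[
L^+=\{\eta=0,\ \zeta=0,\ \xi\ge0\}=\R^s_{\ge0}\times W .
\]
Let $f(\xi,w)$ be the restriction of $\lambda F$ to $\{\eta=0,\zeta=0\}$.
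Since $d(\lambda F)_0=0$, the function $f$ has no linear part, and its quadratic part is the restriction of $Q$.
For inequality constraints this restriction is the extended intrinsic derivative of \cite{HHT1}, up to a scalar.

Let $T$ be the tangent cone of $\{\xi\ge0,\ f\le0\}$. Taylor's formula gives
\begin{equation}\label{eq:sandwich}
L^+\cap\{Q<0\}\subset T\subset L^+\cap\{Q\le0\}.
\end{equation}

\begin{lemma}\label{lem:reduce}
We have $C^+\subset T$, with equality if $S\ne\emptyset$.
If $S=\emptyset$ and $H\ne0$, then $T$ lies in the convex hull of $C^+$.
In particular, when $H\ne0$, GCQ is equivalent to $T^\circ=(L^+)^\circ$.
\end{lemma}

\begin{proof}
Let $S\ne\emptyset$. The points $(0,0,\xi,w)$ with $\xi\ge0$ and $f\le0$ are feasible, so $T\subset C^+$.
Conversely, at a feasible point $x=(\eta,0,\xi,w)$ near $0$ we have $\eta\le0$, and
\[
0\ge\lambda_{i_0}F_{i_0}(x)=f(\xi,w)+O(|x||\eta|)-\sum_{i\in S\setminus\{i_0\}}\lambda_i\eta_i\ \ge\ f(\xi,w)+\varepsilon|\eta|
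\]
for a constant $\varepsilon>0$. Thus $f(\xi,w)\le0$ and $\eta=O(|x|^2)$, so $C^+\subset T$.

Let $S=\emptyset$. The feasible set is $\{\zeta=0,\ \xi\ge0,\ f=0\}$, so $C^+\subset T$.
Suppose $H\ne0$, fix $w_0\in W$ with $H(w_0)>0$, and let $d\in T$.

If $Q(d)=0$, take $d_l\to d$ in $L^+$ and $t_l\downarrow0$ with $f(t_ld_l)\le0$.
For any $\varepsilon>0$, one of the vectors $d'=d\pm\varepsilon w_0$ has $Q(d')>0$.
Then $f(t_ld')>0$ for large $l$, and $f$ has a zero on the segment from $t_ld_l$ to $t_ld'$.
So $C^+$ meets the segment from $d$ to $d'$. Letting $\varepsilon\to0$ gives $d\in C^+$.

If $Q(d)<0$, the line $d+\R w_0$ meets $\{Q\le0\}$ in a compact segment containing $d$.
Its endpoints satisfy $Q=0$, and they lie in the closed cone $T$ by \eqref{eq:sandwich}.
By the previous case they lie in $C^+$.
\end{proof}

\section{Verification of constraint qualifications for generic constraints}\label{sec:verify}

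\subsection{LICQ and MFCQ}

LICQ means $c=0$.
By Motzkin's theorem of the alternative, MFCQ is equivalent to $\Lambda=\{0\}$; this is classical.
It remains to decide ACQ and GCQ when $\Lambda\ne\{0\}$.

\subsection{ACQ and GCQ}

\subsubsection{ACQ in arbitrary corank}

\begin{proposition}\label{prop:ACQ}
Suppose $Q_\lambda|_W\ne0$ for every $\lambda\in\Lambda\setminus\{0\}$.
Then ACQ holds if and only if $Q_\lambda\le0$ on $L^+$ for every $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
\textbf{Proof of ``if'' part:}
Let $\lambda^1,\dots,\lambda^l$ be nonzero generators of the cone $\Lambda$.
No $Q_{\lambda^j}$ vanishes identically on the span of $L^+$.
Hence the vectors $d\in L^+$ with $Q_{\lambda^j}(d)<0$ for all $j$ are dense in $L^+$.
Such a $d$ has $Q_\lambda(d)<0$ for every $\lambda\in\Lambda\setminus\{0\}$, so $d\in C^+$ by Lemma~\ref{lem:second}.
Since $C^+$ is closed, $C^+=L^+$.

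\noindent\textbf{Proof of ``only if'' part:}
This follows from $C^+\subset C^{(2)}$.
\end{proof}

It is enough to test finitely many generators of $\Lambda$.
If the equality constraints have dependent gradients, then $\Lambda$ contains a line, and under the hypothesis of the proposition ACQ fails.

\subsubsection{GCQ in corank one}

Let $c=1$, $\Lambda\ne\{0\}$ and $H\ne0$, and keep the notation of Section~\ref{sec:def}.
When $H$ is positive semidefinite, let $E\subset W$ be its kernel, and define linear forms on $E$ by
\[
a_i(y)=2B(e_i,y)\qquad(1\le i\le s).
\]
Here $e_i\in L^+$ is the coordinate vector of $\xi_i$. Adding an element of $W$ to $e_i$ does not change $a_i$.
Table~\ref{tab:types} divides the germs into four types, which depend only on the $2$-jet.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{9.3cm}|l|}\hline
\textbf{Type}&\textbf{Definition}&\textbf{GCQ}\\\hline
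A&$H$ takes a negative value.&holds\\\hline
B&$H\ge0$, and all $a_i$ are zero (for instance, $E=0$ or $s=0$).&fails\\\hline
C&$H\ge0$, and two nonzero $a_i$ are not positive multiples of each other.&holds\\\hline
D&$H\ge0$, some $a_i$ is nonzero, and all nonzero $a_i$ are positive multiples of one form $\tau$.&holds iff $(\ast)$\\\hline
\end{tabular}
\caption{GCQ for germs of corank one with $H\ne0$ that violate MFCQ.}
\label{tab:types}
\end{table}

If $H\ge0$, write $w=(y,z)$, with $y\in E$ and $z$ in a complement of $E$ in $W$.
The equation $\partial f/\partial z=0$ has a smooth solution $z(\xi,y)$, whose linear part involves only $\xi$.
We replace the coordinate $z$ by $z-z(\xi,y)$ and put $\phi(\xi,y)=f(\xi,y,0)$.
Since $f$ is convex in $z$ near $0$, we obtain
\begin{equation}\label{eq:split}
f(\xi,y,z)\ge\phi(\xi,y),\qquad Q(\xi,y,z)=H(z)+\sum_{i=1}^s\xi_ia_i(y)+P(\xi)
\end{equation}
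for a quadratic form $P$.
For $\xi\ge0$ we write $|\xi|_1=\sum_i\xi_i$.

\begin{definition}
For a germ of type D, put $J=\{i\mid a_i\ne0\}$ and $\xi'=(\xi_i)_{i\notin J}$.
The \emph{residual function} $\psi(\xi',y)$ is the restriction of $\phi$ to $\{\xi_i=0\ (i\in J)\}$.
Let $T_\psi$ be the tangent cone of $\{\xi'\ge0,\ \psi\le0\}$. We consider the condition
\begin{equation}
\text{for every $R>0$ there is $(\xi',y)\in T_\psi$ with }\tau(y)>R|\xi'|_1.\tag{$\ast$}
\end{equation}
\end{definition}

The next proposition assumes neither genericity nor finite determinacy.
Claim~1 in its proof extends a device used in \cite{HHT2} for the normal forms of types $(4,k)$ and $(9)$.

\begin{proposition}\label{prop:one}
If $c=1$, $\Lambda\ne\{0\}$ and $H\ne0$, then GCQ holds or fails as stated in Table~\ref{tab:types}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce}, we must decide whether every $v\in T^\circ$ is nonpositive on $L^+$.

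\noindent\textbf{Type A:}
Let $H(w)<0$ and $d\in L^+$. For large $R$, both vectors $d\pm Rw$ lie in $T$ by \eqref{eq:sandwich}.
Hence $v(d)\le0$ for all $v\in T^\circ$.

\noindent\textbf{Type B:}
On $T$ we have $H(z)\le-P(\xi)$, so $|z|\le R|\xi|_1$ for a constant $R$.
There is at least one variable $z_1$, because $H\ne0$.
The form $z_1-R\sum_i\xi_i$ lies in $T^\circ$ and does not vanish on $W$. So GCQ fails.

\smallskip
For types C and D we first prove two claims about an element $v\in T^\circ$.

\emph{Claim 1. If $a_i\ne0$, then $v|_E$ is a nonnegative multiple of $a_i$.}
Let $y\in E$ with $a_i(y)<0$.
Then $Q(\varepsilon e_i+y)=\varepsilon a_i(y)+O(\varepsilon^2)<0$ for small $\varepsilon>0$.
So $y\in T$, by \eqref{eq:sandwich} and closedness.
Thus $v\le0$ on the half-space $\{a_i<0\}$ of $E$, which proves the claim.

\emph{Claim 2. If $v|_E=0$, then $v\in(L^+)^\circ$.}
The vectors $d=(\xi,w)\in L^+$ with $\sum_i\xi_ia_i\ne0$ are dense in $L^+$.
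For such a $d$, \eqref{eq:split} gives $y\in E$ with $Q(d+y)<0$.
Hence $v(d)=v(d+y)\le0$.

\smallskip
\noindent\textbf{Type C:}
Claim 1 forces $v|_E=0$, and Claim 2 gives GCQ.

\noindent\textbf{Type D, ``if'' part:}
Suppose that GCQ fails. By the two claims there is $v\in T^\circ$ with $v|_E=\tau$.
We regard $T_\psi$ as a subset of $T\cap\{z=0\}$.
On it we have $\tau(y)\le-\sum_{i\notin J}v(e_i)\xi_i$, so $(\ast)$ fails.

\noindent\textbf{Type D, ``only if'' part:}
Suppose that $\tau(y)\le R|\xi'|_1$ on $T_\psi$.
Write $a_i=\kappa_i\tau$ with $\kappa_i>0$ for $i\in J$.
Enlarge $R$ so that $|\partial_iP(\xi)|\le\kappa_iR|\xi|_1$ for all $i\in J$ and $\xi\ge0$.
We claim that $\tau(y)\le R|\xi|_1$ on all of $T$.

Otherwise there are $t_l\downarrow0$ and $(\xi^l,y^l,z^l)\to(\xi,y,z)$ with
\[
\xi^l\ge0,\qquad f(t_l\xi^l,t_ly^l,t_lz^l)\le0,\qquad\tau(y)>R|\xi|_1 .
\]
By \eqref{eq:split}, $\phi(t_l\xi^l,t_ly^l)\le0$.
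For $i\in J$ and large $l$ we have, uniformly in $0\le\tilde\xi\le\xi^l$,
\[
\frac{\partial\phi}{\partial\xi_i}(t_l\tilde\xi,t_ly^l)\ \ge\ t_l\kappa_i\bigl(\tau(y^l)-R|\xi^l|_1\bigr)+O(t_l^2)\ >\ 0 .
\]
So lowering the coordinates $\xi_i$, $i\in J$, to zero does not increase $\phi$.
It follows that $(\xi',y)\in T_\psi$. Then $\tau(y)\le R|\xi'|_1\le R|\xi|_1$, a contradiction.

Thus $\tau(y)-R\sum_i\xi_i$ lies in $T^\circ$. It does not vanish on $W$, so GCQ fails.
\end{proof}

\subsubsection{The residual function in generic families}

For a germ of type D put $\nu=\dim E$, $j=|J|$ and $s'=s-j$. Then $\nu,j\ge1$, and $\psi$ has $\nu+s'$ variables.
For $k\ge2$, its $k$-jet lies in the vector space $V_k$ of polynomials
\[
(\text{a quadratic form in }\xi')+(\text{terms of degrees }3,\dots,k\text{ in }(\xi',y)).
\]

From now on we fix the choices made in the construction of $\psi$.
We take the first admissible $i_0$ and normalize $|\lambda_{i_0}|=1$.
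We take for $w$ the first admissible set of $p+1$ chart coordinates, and for $\tau$ the first nonzero $a_i$.
We choose the linear coordinates $(y,z)$ on $W$, with $y_1=\tau$, semialgebraically in $H$ and the $a_i$.
The $k$-jet of $\psi$ is then a semialgebraic function of the $k$-jet of $F$.

\begin{lemma}\label{lem:transfer}
Let $\Sigma\subset V_k$ be semialgebraic of codimension $\kappa$.
The $k$-jets of type D with given $\nu,j,s'$ and with $j^k\psi\in\Sigma$ have
\[
\cod\ \ge\ 2+\binom\nu2+j\nu+s'(\nu+1)+\kappa\ \ge\ 2(\nu+s')+1+\kappa .
\]
\end{lemma}

\begin{proof}
Fix $S$, $J$, $i_0$, the sign of $\lambda_{i_0}$ and the coordinates $w$. There are finitely many possibilities.
On $\{F(0)=0\}$, the jet of $F$ is equivalent to the jets of the $F_i$ with $i\ne i_0$, together with the jet of $F_{i_0}$ in the coordinates $(\eta,\zeta,\xi,w)$.
Since $f=\pm F_{i_0}(0,0,\xi,w)$, the Taylor coefficients of $f$ are independent coordinates on this space.

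The equations $F(0)=0$ and $df_0=0$ impose $m+s+p+1=n+1+s$ conditions.
The condition $\dim E=\nu$ imposes $\binom{\nu+1}2$ more.
The vanishing of $s'$ of the $a_i$ and the proportionality of the others impose $s'\nu+(j-1)(\nu-1)$ more.

Now fix $H$ and the $a_i$.
Adding an element of $V_k$ to $f$ changes neither these data nor $z(\xi,y)$, and it adds the same element to $\psi$.
So $j^k\psi\in\Sigma$ imposes $\kappa$ further conditions.

Summing gives the first inequality. The second follows from $j,\nu\ge1$ and $\binom{\nu+1}2\ge2\nu-1$.
\end{proof}

The next proof uses a gradient inequality to discard high-order terms, an idea that goes back to Kuiper and Kuo (see \cite{Ku}).

\begin{proposition}\label{prop:finite}
For each $b$ there is an integer $k$, independent of $n,q,r$, with the following property.
At every point of type D of a generic $b$-parameter family, $\psi$ has at most $(b-1)/2$ variables, and $T_\psi=T_{\bar\psi}$ for the Taylor polynomial $\bar\psi$ of degree $k$.
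Consequently $(\ast)$ is equivalent there to a semialgebraic condition on the coefficients of $\bar\psi$, which depends only on $b,\nu,s'$.
\end{proposition}

\begin{proof}
The bound on $\nu+s'$ follows from Lemmas~\ref{lem:thom} and~\ref{lem:transfer} with $\kappa=0$.

Let $\Gamma$ be a subspace obtained by setting some of the variables $\xi'$ (possibly none) to zero.
Restriction to $\Gamma$ maps $V_k$ onto a linear subspace of $J^k(\dim\Gamma,1)$ whose codimension is bounded independently of $k$.
Apply Theorem~\ref{thm:tougeron} and Lemmas~\ref{lem:thom} and~\ref{lem:transfer}.
For some $k$ depending only on $b$, we find that generically both $\chi=\psi$ and $\chi=\bar\psi$ satisfy
\begin{equation}\label{eq:grad}
|\nabla(\chi|_\Gamma)(x)|\ge\varepsilon|x|^{k-1}\qquad\text{for every $\Gamma$ and all small }x\in\Gamma .
\end{equation}

Let $x\ne0$ be a small point of $\{\xi'\ge0\}$ at which one of $\psi,\bar\psi$ is nonpositive, and let $\chi$ be the other function.
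Then $\max\{\chi(x),0\}=O(|x|^{k+1})$.
Put $\theta=\frac\varepsilon2(|x|/2)^{k-1}$, and let $x^*$ minimize
\[
\max\{\chi(x'),0\}+\theta|x'-x|
\]
over the points $x'\in\{\xi'\ge0\}$ with $|x'-x|\le|x|/2$.
Comparison with $x$ gives $|x^*-x|=O(|x|^2)$, so $x^*$ is interior to the ball.

Let $\Gamma$ be the span of the smallest face of $\{\xi'\ge0\}$ containing $x^*$.
If $\chi(x^*)>0$, minimality gives $|\nabla(\chi|_\Gamma)(x^*)|\le\theta$, contrary to \eqref{eq:grad}.
So $\chi(x^*)\le0$, and therefore $T_\psi=T_{\bar\psi}$.

For the polynomial $\bar\psi$, condition $(\ast)$ is a first-order formula in its coefficients.
Quantifier elimination gives the last assertion.
\end{proof}

For $b\le6$ the test can be written out. We put $t=y_1=\tau(y)$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{6.4cm}|p{6cm}|}\hline
$(\nu,s')$&\textbf{Residual function}&\textbf{Condition for GCQ}\\\hline
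$(1,0)$&$\beta t^k+O(t^{k+1})$, \ $\beta\ne0$, \ $3\le k\le b$&$\beta<0$\\\hline
$(1,1)$&$\alpha\xi'^2+\beta t^3+\gamma\xi't^2+\delta t^4+\cdots$, \ $\beta\ne0$&$\alpha<0$ or $\beta<0$\\\hline
$(1,1)$&the same, $\beta=0$, \ $\alpha\delta(\gamma^2-4\alpha\delta)\ne0$&$\alpha<0$, or $\delta<0$, or\newline($\alpha,\delta>0$ and $\gamma<-2\sqrt{\alpha\delta}$)\\\hline
$(2,0)$&$\psi_3(t,y_2)+O(|y|^4)$, \ $\psi_3$ a cubic form&$\psi_3(1,y_2)<0$ for some $y_2$\\\hline
\end{tabular}
\caption{GCQ for germs of type D in generic families with $b\le6$. The dots stand for terms of weight at least $5$, where $t$ and $\xi'$ have weights $1$ and $2$.}
\label{tab:six}
\end{table}

\begin{proposition}\label{prop:six}
In a generic family with $b\le6$, every point of type D is listed in Table~\ref{tab:six}, and GCQ holds there exactly under the stated condition.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:thom} and~\ref{lem:transfer}, $\nu+s'\le2$.
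If $\nu+s'=1$, the same lemmas show that the order of $\psi$ is at most $b$.
If $\nu+s'=2$, they allow us to discard any given semialgebraic subset of $V_k$ of codimension two.
Note that for $\nu=1$, condition $(\ast)$ says that the closed cone $T_\psi$ contains the positive $t$-axis.
This settles $(\nu,s')=(1,0)$.

Let $(\nu,s')=(1,1)$. The two rows omit only a set of codimension two.
If $\alpha<0$, then $T_\psi$ is the whole half-plane.
If $\beta<0$, then $\psi<0$ on the positive $t$-axis near $0$.
In both cases $(\ast)$ holds.
If $\alpha\ge0$ and $\beta>0$, then $\psi\ge\beta t^3+o(t^3)>0$ as $t\downarrow0$ with $\xi'=o(t)$, so $(\ast)$ fails.

There remains the case $\alpha>0$, $\beta=0$. Here
\[
\psi=\omega(\xi',t^2)+o(\xi'^2+t^4),\qquad\omega(X,Y)=\alpha X^2+\gamma XY+\delta Y^2 .
\]
Under the stated condition, $\omega(X,1)<0$ for some $X\ge0$.
Then $\psi<0$ on the parabola $\xi'=Xt^2$ for small $t\neq0$, and $(\ast)$ holds.
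Otherwise $\omega$ is positive on the closed first quadrant minus the origin, so $T_\psi=\{0\}$.

Let $(\nu,s')=(2,0)$. We have $\{\psi_3<0\}\subset T_\psi\subset\{\psi_3\le0\}$.
So $(\ast)$ holds if $\psi_3(1,\cdot)$ takes a negative value, and fails if it is everywhere positive.
In the remaining case $\psi_3(1,\cdot)$ is nonnegative and has a real zero.
Its cubic coefficient and the discriminant of the remaining quadratic then vanish, which has codimension two.
\end{proof}

\subsubsection{GCQ in higher corank}

Put
\[
Z=C^{(2)}\cap W=\{w\in W\mid Q_\lambda(w)\le0\text{ for all }\lambda\in\Lambda\}.
\]
We call $w\in Z$ \emph{regular} if $B_\lambda(w,\cdot)|_W\ne0$ for every $\lambda\in\Lambda\setminus\{0\}$.

Let $\Lambda_0=\Lambda\cap(-\Lambda)$ and $c_0=\dim\Lambda_0\le c$.
Let $G=(G_1,\dots,G_{c_0})\colon W\to\R^{c_0}$ have as components the forms $Q_\lambda|_W$, for $\lambda$ in a basis of $\Lambda_0$.
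We need the following condition, which is automatic if $c_0=0$.
\begin{itemize}
\item[(S)] If $G(w)=0$ and $dG_w$ is surjective, then no neighbourhood of $w$ in $G^{-1}(0)$ lies in a linear hyperplane of $W$.
\end{itemize}

\begin{proposition}\label{prop:higher}
If $W\ne\{0\}$ and $Z=\{0\}$, then GCQ fails.
If \textup{(S)} holds and $Z$ has a regular point, then GCQ holds.
\end{proposition}

\begin{proof}
The form $\sigma(d)=-\sum_{i\in I}(Ad)_i$ vanishes on $W$ and is positive on $L^+\setminus W$.
If $Z=\{0\}$, compactness gives $|d|\le R\sigma(d)$ on $C^{(2)}\supset C^+$ for some $R$.
For a unit vector $w\in W$, the form $d\mapsto w\cdot d-R\sigma(d)$ then lies in $(C^+)^\circ$ and does not vanish on $W$.
So GCQ fails.

For the second assertion, write $\Lambda=\Lambda_0+\sum_j\R_{\ge0}\lambda^j$, where no nontrivial nonnegative combination of the $\lambda^j$ lies in $\Lambda_0$.
Then $Z$ is defined in $W$ by $G=0$ and $Q_{\lambda^j}\le0$.
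At a regular point this system has no nonzero abnormal multiplier, so it satisfies MFCQ.
Move slightly inside $G^{-1}(0)$, in a direction given by MFCQ.
We obtain $w_0\in W$ with $G(w_0)=0$ and $Q_{\lambda^j}(w_0)<0$ for all $j$.

The condition that $B_\lambda(d,\cdot)|_W\ne0$ for all unit $\lambda\in\Lambda$ is open in $d$ and invariant under $d\mapsto-d$.
So it holds near $\pm w_0$, and in particular $dG_{w_0}$ is surjective.
By Lemma~\ref{lem:second}, $C^+$ contains every $d\in L^+$ near $\pm w_0$ with $Q_\lambda(d)=0$ for all $\lambda\in\Lambda_0$.

Let $v\in(C^+)^\circ$. For $w\in G^{-1}(0)$ near $w_0$ we have $\pm w\in C^+$, so $v(w)=0$.
By (S), $v|_W=0$.
Given $d\in L^+$, the implicit function theorem gives $w(t)\in W$, with $w(t)\to w_0$ as $t\downarrow0$, such that $Q_\lambda(w(t)+td)=0$ for all $\lambda\in\Lambda_0$.
Then $w(t)+td\in C^+$ for small $t>0$, and so $v(d)\le0$.
\end{proof}

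\begin{lemma}\label{lem:higher}
Let $p\ge0$ and $c\ge2$, and consider $2$-jets of corank $c$ with $F(0)=0$.
\begin{enumerate}
\item The jets violating \textup{(S)} have $\cod>\binom{p+2}2$.
\item For fixed $A$, the second derivatives for which $Z$ has a nonzero point that is not regular form a null set. The corresponding jets have $\cod>(c-1)p+c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sets of jets are semialgebraic. We fix $A$ and count conditions on the second derivative.

(1) Suppose that (S) fails at $w$, with hyperplane $\Pi$.
Then $\Ker dG_w\subset\Pi$, so $dG_w|_\Pi$ has rank $c_0-1$.
After reordering, $G_1,\dots,G_{c_0-1}$ have independent differentials on $\Pi$ at $w$.
Let $Y$ be the set of their common zeros in $\Pi$ at which this independence holds.
It is a semialgebraic analytic manifold of dimension $l=p+c-c_0$, and it coincides with $G^{-1}(0)$ near $w$.
Hence $G_{c_0}$ vanishes on one of the finitely many connected components of $Y$.

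Some linear map $W\to\R^l$ sends this component to a set with an interior point.
No nonzero quadratic form pulled back from $\R^l$ vanishes on the component.
So for fixed $\Pi,G_1,\dots,G_{c_0-1}$, the form $G_{c_0}$ lies in a finite union of subspaces of codimension at least $\binom{l+1}2$.
The hyperplane $\Pi$ has $p+c-1$ degrees of freedom. By Lemma~\ref{lem:count}(1),
\[
\cod\ge(c-2)p+c^2-c+1+\binom{p+c-c_0+1}2 .
\]
This exceeds $\binom{p+2}2$ if $c_0<c$ or $c\ge3$.

Let $c=c_0=2$. Then $\dim\Pi=p+1$, and $G_1|_\Pi$ is indefinite because it has a regular zero.
If its rank is at least $3$, it is irreducible over $\mathbb C$, and each component of $Y$ is Zariski dense in its zero set.
So $G_2|_\Pi$ is a multiple of $G_1|_\Pi$.
This imposes $\binom{p+2}2-1$ conditions in place of $\binom{p+1}2$, and gives $\cod\ge\binom{p+2}2+2$.
If the rank is $2$, there are $\binom p2$ further conditions on $G_1$, and
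\[
\cod\ge3+\binom{p+1}2+\binom p2=p^2+3>\binom{p+2}2 .
\]

(2) Let $w\in Z\setminus\{0\}$ and $B_\lambda(w,\cdot)|_W=0$, where $\lambda\ne0$ lies in the relative interior of a face $\Phi$ of $\Lambda$.
The linear function $\mu\mapsto Q_\mu(w)$ is nonpositive on $\Phi$ and zero at $\lambda$.
So it vanishes on the span of $\Phi$.
Hence $0$ is a critical value of the map on $W\setminus\{0\}$ whose components are the $Q_\mu$, for $\mu$ in a basis of that span.

For each $w\ne0$, the value of this map is a surjective linear function of the second derivative.
By the parametric Sard theorem, $0$ is a regular value for almost all second derivatives.
There are finitely many faces, and a semialgebraic null set has positive codimension.
\end{proof}

We now collect these results.

\begin{theorem}[Generic CQ classification for any number of parameters]\label{thm:main}
Let $N$ be an $n$-manifold without boundary, and let $U\subset\R^b$ be open.
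There is a residual set of families $(g,h)\in C^\infty(N\times U,\R^{q+r})$ with the following property.
Take any $u\in U$ and any feasible point of $(g_u,h_u)$.
Let $m$ be the number of active constraints there, equalities included, and suppose that
\[
p=n-m\ge0,\qquad b\le\binom{p+2}2 .
\]
LICQ holds if and only if $c=0$. MFCQ holds if and only if $\Lambda=\{0\}$, and then ACQ and GCQ hold too.
If $\Lambda\ne\{0\}$, the following statements hold.
\begin{enumerate}
\item ACQ holds if and only if $Q_\lambda\le0$ on $L^+$ for all $\lambda\in\Lambda$.
\item If $c=1$, then $H\ne0$, and GCQ is decided by Table~\ref{tab:types}.
For type D, the residual function has at most $(b-1)/2$ variables, and $(\ast)$ is a semialgebraic condition on its jet of an order depending only on $b$.
For $b\le6$ this condition is given by Table~\ref{tab:six}.
\item If $c\ge2$, then $b\ge(c-1)p+c^2$.
GCQ fails if $Z=\{0\}$, and holds if $Z$ has a regular point.
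If $b=(c-1)p+c^2$, then GCQ holds if and only if $Z\ne\{0\}$.
\end{enumerate}
In particular, if $n\ge q+r+\max\{2,b-4\}$, these criteria decide all four CQs at every feasible point of every member of the family.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:thom} to each of the finitely many possible sets of active constraints.
By Lemma~\ref{lem:count}(2), generically $Q_\lambda|_W\ne0$ for all $\lambda\in\Lambda\setminus\{0\}$ at the points considered.
So (1) follows from Proposition~\ref{prop:ACQ}, and (2) follows from Propositions~\ref{prop:one}, \ref{prop:finite} and~\ref{prop:six}.
Statement (3) follows from Lemma~\ref{lem:count}(1), Proposition~\ref{prop:higher} and Lemma~\ref{lem:higher}.

If $n\ge q+r+\max\{2,b-4\}$, then every feasible point has $p\ge2$ and $b\le p+4\le\binom{p+2}2$.
A point with $c\ge2$ must then have $c=2$ and $b=p+4$, so the last sentence of (3) applies.
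\end{proof}

\begin{remark}
For $b\le4$ the residual function has one variable, so only the first row of Table~\ref{tab:six} occurs.
This is the case treated in \cite[Theorem~4.2]{HHT2}.
As an illustration, take the normal form (7) of \cite[Table~3]{HHT2}:
\[
g=(x_1,x_2),\qquad h=x_3^3+\epsilon_1x_2x_3+\epsilon_2x_3x_1+\epsilon_3x_1x_2+\sum_{i\ge4}\epsilon_ix_i^2,\qquad\epsilon_i=\pm1 .
\]
If $\epsilon_4,\dots,\epsilon_n$ are not all equal, the germ has type A.
Otherwise it has type C if $\epsilon_1\ne\epsilon_2$, and type D with $\psi=-\epsilon_1t^3$ if $\epsilon_1=\epsilon_2$.
So GCQ fails exactly when $\epsilon_4=\dots=\epsilon_n$ and $\epsilon_1=\epsilon_2=-1$.
This agrees with the proposition proved for that germ in \cite{HHT2}, although the summary in Table~6 there omits the condition on $\epsilon_1,\epsilon_2$.
\end{remark}

\appendix
\section{Generic examples showing the limits of the criteria}\label{sec:app}

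Each example below persists under small perturbations, so no choice of residual set excludes it.
We give the families near the origin. A cut-off function extends them to any $N\times U$.

\begin{example}[The bound $b\le\binom{p+2}2$ is sharp]
Let $m=q+r\ge1$, $p=n-m\ge0$ and $b=\binom{p+2}2+1$.
In coordinates $(x_2,\dots,x_m,w)$ with $w\in\R^{p+1}$, consider the $b$-parameter family
\[
F_u=\bigl(f_u(w)-x_2-\dots-x_m,\ x_2,\dots,x_m\bigr),\qquad
f_u=\sum_iw_i^3+u_0+\sum_iu_iw_i+\sum_{i<j}u_{ij}w_iw_j .
\]
The first $q$ components are the inequalities.
The map $(w,u)\mapsto j^2f_u(w)$ is a local diffeomorphism at $0$.

For a nearby family, let $\tilde f_u(w)$ be the restriction of the first component to the common zero set of the others.
By the inverse function theorem, there is $(w,u)$ near $0$ at which the $2$-jet of $\tilde f_u$ vanishes.
Its cubic part $f_3$ there is nonzero.
At this point $c=1$, and $\lambda$ can be taken close to $(1,\dots,1)$.
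So $L^+=W$, and $Q_\lambda=0$ on $L^+$.

The criterion in Theorem~\ref{thm:main}(1) is therefore satisfied.
Yet $C^+\subset\{f_3\le0\}\ne W$ by Lemma~\ref{lem:reduce}, so ACQ fails.
Subtracting $\tilde f_u(w)$ from the first component gives a germ with the same $2$-jet that satisfies ACQ.
Hence no criterion in terms of $2$-jets is valid for this $b$.
\end{example}

\begin{example}[The test for type D contains every polynomial inequality]\label{ex:universal}
Let $\chi(y_2,\dots,y_\nu)$ be any real polynomial, let $k\ge\max\{3,\deg\chi\}$, and put
$\psi(y)=y_1^k\chi(y_2/y_1,\dots,y_\nu/y_1)$.
With at least one variable $z$, the pair of inequalities
\[
g(\xi,y,z)=\bigl(-\xi,\ \xi y_1+\psi(y)+|z|^2\bigr)
\]
has type D, with $\tau=y_1$ and residual function $\psi$.
By Proposition~\ref{prop:one}, GCQ holds if and only if the inequality $\chi\le0$ has a real solution.

Now add to $g_2$ a general polynomial of degree at most $k$ in $(\xi,y)$, with its coefficients $u$ as parameters.
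Their number does not depend on the number of variables $z$.
For a nearby family, use $\xi=-g_1$, $y$ and $z$ as coordinates, and let $\phi_u(\xi,y)$ be the local minimum of $g_2$ over $z$.
The map $u\mapsto j^k\phi_u(0)$ is $C^1$-close to a translation, so it takes the value $\xi y_1+\psi$.

Thus every nearby family has a point of type D whose residual function, in these coordinates, is $\psi+O(|y|^{k+1})$.
GCQ holds there if $\chi$ takes a negative value, and fails if $\chi$ is everywhere positive.
\end{example}

\end{document}
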